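# On the Noise Sensitivity of Affine Sparse Subspace Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine sparse subspace clustering (ASSC) writes each data point as an affine combination of the others with least $\ell_1$ norm. On clean data, a mild separation condition makes it subspace-preserving at all interior points of the clusters. The method without the affine constraint is known to remain subspace-preserving under noise. In this paper, we prove that the standard noisy formulation of ASSC does not, whatever its regularization parameter. As the level of Gaussian noise tends to zero, an interior point succeeds with probability at most the *external angle* of the convex hull of the data at that point's cluster. This angle never exceeds $1/2$. Moreover, $m$ interior points of a cluster succeed together with limiting probability at most $1/(m+1)$, and this bound is sharp. For well-spread data in high dimension, we determine which points fail and show that failure persists up to a constant noise level. We also show that the separation condition still permits exact clustering under adversarial noise by a different convex method.

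## I. Introduction

Motion trajectories and many other high-dimensional signals lie close to a union of low-dimensional subspaces. Sparse subspace clustering (SSC) [1] groups such data by representing each point through the others and applying spectral clustering to the coefficients. Its theory centers on the *subspace-preserving property*, which asks that each representation use only points of the same subspace. This property holds under geometric conditions for clean data [1], [2]. For the Lasso form of SSC, it continues to hold exactly under noise of constant norm [3], [4].

**Affine Sparse Subspace Clustering.** Let the columns of $X=[x_1,\dots,x_N]$ lie in affine subspaces $\mathcal A_1,\dots,\mathcal A_n$ of $\mathbb R^D$, where $n\ge2$. For each $j$, ASSC solves
$$\min_c\|c\|_1\quad\text{s.t.}\quad x_j=Xc,\quad \mathbf 1^\top c=1,\quad c_j=0. \tag{1}$$
Li, You and Vidal [5] proved that (1) is subspace-preserving for affinely independent subspaces. You, Li, Robinson and Vidal [6] extended this to other regularizers.

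A stronger result in [5] concerns *interior points*, meaning those in the relative interior of the convex hull of their cluster. At an interior point of $\mathcal A_\ell$, all solutions are subspace-preserving exactly when $\mathcal A_\ell$ misses the convex hull of the other clusters. The extreme points therefore appear to be the difficult ones, and they are rare in a large sample.

**ASSC with Noise.** On real data $Y=[y_1,\dots,y_N]$, the program used in [1], [5] is
$$\min_c\ \|c\|_1+\frac\lambda2\|y_j-Yc\|^2\quad\text{s.t.}\quad \mathbf 1^\top c=1,\quad c_j=0, \tag{2}$$
where $\|\cdot\|$ is the Euclidean norm. As in [5], we call it ASSC(n).

**Problem 1 (Noisy subspace-preserving recovery).** Let $y_i=x_i+\sigma z_i$, where the columns of $Z=[z_1,\dots,z_N]$ are independent standard Gaussian vectors. Let $S_j$ be the event that every optimal solution of (2) is subspace-preserving. How likely is $S_j$ when $x_j$ is an interior point?

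We know of no earlier answer. Wang and Xu [4] remark that affine subspaces can be handled by appending a constant coordinate. This reduction is exact for (1). In the Lasso, however, it only penalizes $(1-\mathbf 1^\top c)^2$, so the guarantees of [3], [4] do not cover (2).

Two known observations bear on the problem. First, the $\ell_1$ norm is constant on the simplex [5], [7], [8], and simplex-constrained regression may select too many variables [8]. Second, angles of cones govern the projection of a Gaussian vector onto a fixed cone [9]. In (2), the dictionary is itself noisy, the clean solution is not unique, coefficients may be negative, and different columns share the same noise.

**Paper Contributions.**

- *Success probability of one point.* For small noise and every $\lambda$, $\mathbb P(S_j)$ is at most an external angle, up to a vanishing error. The condition of [5] says only that this angle is positive. For well-spread data in high dimension, we reduce $S_j$ to an explicit test on $z_j$ alone.
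- *A sharp bound for many points.* Suppose cluster $\ell$ has $m_\ell$ interior points. In the small-noise limit, all columns succeed with probability at most $\prod_\ell(m_\ell+1)^{-1}$, even for affinely independent subspaces.
- *Failure at constant noise.* For well-spread data in high dimension, the probability that all columns succeed is polynomially small in $N$. This holds for every $\lambda$ and every positive noise level up to a constant.
- *Properties that survive.* Only extreme points can be stably subspace-preserving. The wrong coefficients at the other points are small, and the condition of [5] still allows exact clustering.

**Paper Outline.** Section II introduces the geometric quantities and Section III studies the dual of (2). Section IV contains the main results, Section V works out examples, and Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminary on Convex Geometry

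We assume that each cluster affinely spans its subspace, which has dimension at least one. Fix a cluster $\ell$, with index set $\mathcal N$, and let $\mathcal O$ index all other points. Let $\mathcal T$ be the direction subspace of $\mathcal A_\ell$, and put $d=\dim\mathcal T$ and $q=D-d$. Write $P$ and $P^\perp$ for the projections onto $\mathcal T$ and $\mathcal T^\perp$, and $R$ for the diameter of the clean data.

The vectors
$$u_o=P^\perp(x_o-x_j),\qquad o\in\mathcal O,$$
do not depend on $j\in\mathcal N$. The separation condition of [5] is
$$\delta:=\operatorname{dist}\big(\mathcal A_\ell,\operatorname{conv}\{x_o\}\big)=\operatorname{dist}\big(0,\operatorname{conv}\{u_o\}\big)>0.$$
We assume it for every cluster. It gives a unit vector $e\in\mathcal T^\perp$ with $e\cdot u_o\ge\delta$ for all $o$, so the convex hull of the cluster is a face of the convex hull of the data.

**Definition 1 (External angle).** For a standard Gaussian vector $g$ and $\beta>0$, let
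$$\gamma=\mathbb P(g\cdot u_o<0\ \ \forall o),\qquad \gamma(\beta)=\mathbb P(-2/\beta<g\cdot u_o<0\ \ \forall o).$$

Thus $\gamma$ is the usual external angle of this face, and $\gamma(\beta)\le\gamma\le1/2$. We also use the normalized Gaussian width
$$w=R^{-1}\,\mathbb E\max_o|g\cdot u_o|\le\sqrt{d_{\max}+1}+\sqrt{2\log n}.$$
Here $d_{\max}$ is the largest subspace dimension. The bound holds because the vectors $u_o$ of any one cluster span at most $d_{\max}+1$ dimensions.

**Definition 2 (Quantified interior point).** A point $x_j$, $j\in\mathcal N$, is *$(\rho,\kappa)$-interior* if every point of $\mathcal A_\ell$ within distance $\rho$ of $x_j$ is a convex combination of $\{x_i:i\in\mathcal N\setminus\{j\}\}$ whose coefficient vector has Euclidean norm at most $\kappa$.

Every interior point is $(\rho,1)$-interior for some $\rho>0$. Well-spread data have much smaller $\kappa$.

**Lemma II.1.** *Suppose that every closed half-space of $\mathcal A_\ell$ meeting the ball of radius $\rho$ about $x_j$ contains at least $\nu\ge1$ other points of the cluster. Then $x_j$ is $(\rho,\sqrt{(d+1)/\nu})$-interior.*

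*Proof.* A point of the ball stays in the convex hull after fewer than $\nu$ of these other points are deleted. Repeated use of Carathéodory's theorem gives it at least $\nu/(d+1)$ convex representations with disjoint supports. Take their average. ∎

For example, draw a fixed fraction of the $N$ points from a fixed compactly supported density on $\mathcal A_\ell$. By the uniform law of large numbers for half-spaces, with high probability all but an arbitrarily small fraction of them have constant $\rho$ and $\kappa=O(N^{-1/2})$.

**Conventions.** The constants $C,C_0,C_1,\dots$ and those implied by $\lesssim$ depend only on $d$, $R/\rho$ and $R/\delta$. In particular, they do not depend on $N,D,\sigma$ or $\lambda$. Note that $D\le(d+1)q$. The parameter $\lambda>0$ is deterministic unless stated otherwise. We write $\hat a=a/\|a\|$, with $\hat0=0$, and put
$$\Lambda=\sqrt{\log N}+\kappa\sqrt D,\qquad \varepsilon=\frac{\sigma\sqrt D}{R}\,\Lambda .$$

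Besides Gaussian concentration, we use two standard results [10, Ch. 7].

- *Slepian's inequality.* If $U,V$ are centered Gaussian vectors with unit variances and $\mathbb EU_iU_k\le\mathbb EV_iV_k$ for all $i,k$, then $\mathbb P(\max U_i\le0)\le\mathbb P(\max V_i\le0)$.
- *Sudakov's inequality.* If $a_1,\dots,a_m$ are pairwise at distance at least $\alpha$, then $\mathbb E\max_i g\cdot a_i$ is at least an absolute positive constant times $\alpha\sqrt{\log m}$.

Finally, let $F(a)=\max_o a\cdot u_o$. This function grows at rate at least $\delta$ along $e$. Conditioning on the component of $g$ orthogonal to $e$ gives
$$\mathbb P(|F(g)-b|\le t)\le t/\delta\qquad(b\in\mathbb R,\ t>0). \tag{3}$$
The same holds for $\min_o g\cdot u_o$. Since $F$ is positively homogeneous and $\mathbb P(\|P^\perp g\|^2\le2q)\ge1/2$, a uniform unit vector $\theta\in\mathcal T^\perp$ satisfies
$$\mathbb P(|F(\theta)|\le t)\le3t\sqrt q/\delta. \tag{4}$$

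## III. Analysis of ASSC(n) Based on Dual Points

### A. Optimality Conditions

Following [2], [4], we first solve the problem inside the correct cluster. Fix $j\in\mathcal N$, put $\mathcal I=\mathcal N\setminus\{j\}$, and define
$$h(a)=\max_{i\in\mathcal I}a\cdot y_i,\qquad W(a)=h(a)+h(-a),\qquad \Gamma(a)=a\cdot y_j-h(a).$$
Among affine coefficient vectors supported on $\mathcal I$, the infimum of $\|c\|_1-a\cdot Yc$ is $1-h(a)$ if $W(a)\le2$, and $-\infty$ otherwise. The dual of (2) restricted to $\mathcal I$ is therefore
$$\max_a\ 1+\Gamma(a)-\frac{\|a\|^2}{2\lambda}\quad\text{s.t.}\quad W(a)\le2. \tag{5}$$
Its unique solution is the *dual point* $v=\lambda(y_j-Yc^*)$, where $c^*$ is any restricted optimum. Put
$$s_o=h(v)-v\cdot y_o,$$
and let $r$ be $y_j$ minus its projection onto $\operatorname{conv}\{y_i:i\in\mathcal I\}$.

**Lemma III.1.**

1. *If $0<s_o<2$ for all $o$, then $S_j$ holds.*
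2. *If some optimal solution of (2) is subspace-preserving, then $0\le s_o\le2$ for all $o$.*
3. *Either $v=\lambda r$, or $r\ne0$ and both $\lambda\|r\|$ and $\|v\|$ are at least $2/W(\hat r)$.*
4. *Almost surely, $S_j$ implies $r\neq0$.*

*Proof.* The optimality conditions require $v\cdot y_i+b\in\partial|c_i^*|$ for some multiplier $b$. Some coefficient is positive, so $b=1-h(v)$. The condition for an unused point $y_o$ then reads $|1-s_o|\le1$. This proves 2, and complementary slackness gives 1.

We have $\Gamma(a)\le a\cdot r$, with equality at nonnegative multiples of $r$. Hence $\lambda r$ maximizes the objective of (5) without the constraint. If it is infeasible, then $\lambda>\lambda_0:=2/W(r)$, and $\lambda_0r$ solves (5) with parameter $\lambda_0$. Adding the optimality inequalities for $\lambda$ and $\lambda_0$ gives $\|v\|\ge\lambda_0\|r\|$. This proves 3.

If $r=0$, then $y_j$ almost surely lies in the interior in $\mathbb R^D$ of $\operatorname{conv}\{y_i:i\in\mathcal I\}$. It then has a convex representation with positive weight on $y_o$, which attains the least possible objective value $1$. This proves 4. ∎

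### B. The Dual Point of an Interior Point

At a clean interior point, $v=0$ and every $s_o$ equals zero. The optimality conditions thus hold with no margin, and the noise decides the signs. The next lemma shows that the noise makes $v$ nearly normal to $\mathcal A_\ell$.

Apply one orthogonal map of $\mathcal T^\perp$ to all the vectors $z_i$. This preserves their law and rotates the noisy cluster about $\mathcal A_\ell$. We call a random variable *invariant* if it is unchanged by these maps, and a random vector *equivariant* if it rotates with them. Both $r$ and $v$ are equivariant.

Let $\xi$ and $\theta$ be the normalizations of $P^\perp z_j$ and $P^\perp v$, with $\theta=\xi$ if $P^\perp v=0$. By equivariance, $\theta$ is uniform on the unit sphere of $\mathcal T^\perp$ and independent of all invariant variables.

**Lemma III.2 (Near normality).** *Let $x_j$ be $(\rho,\kappa)$-interior. There is an invariant variable $L\ge0$ with $\mathbb EL^2\lesssim\Lambda^2$ and $\mathbb P(L>C\Lambda)\le N^{-2}$ such that*
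$$W(\xi)\le2\sigma L,\qquad \Gamma(\xi)\ge\sigma(\|P^\perp z_j\|-L). \tag{6}$$
*Moreover, whenever $r\ne0$,*
$$\max\Big\{W(\hat r),\ R\|P\hat r\|,\ R\|\theta-\hat v\|,\ \max_o\Big|\frac{s_o}{\|v\|}+\theta\cdot u_o\Big|\Big\}\le C_0\sigma L. \tag{7}$$

We can now replace $S_j$ by the event
$$G_j=\{r\cdot u_o<0\ \text{ for all }o\},$$
which involves neither $\lambda$ nor the noise in the other clusters.

**Lemma III.3.** *If $x_j$ is $(\rho,\kappa)$-interior, then*
$$\mathbb P(S_j\setminus G_j)\lesssim\varepsilon,\qquad \mathbb P(G_j\setminus S_j)\lesssim\varepsilon+\lambda\sigma Rw .$$

*Proof.* We may assume $\varepsilon\le1$. Let $B_j=\{|F(\theta)|\le2C_0\sigma L\}$. Since $\theta$ and $L$ are independent, (4) gives $\mathbb P(B_j)\lesssim\varepsilon$.

Suppose $S_j$ holds, so that $r\ne0$ and $0\le s_o\le2$. If $v\ne\lambda r$, then $0\le s_o/\|v\|\le W(\hat r)$ for all $o$. Thus (7) gives
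$$S_j\cap\{v\ne\lambda r\}\subseteq B_j. \tag{8}$$
If $v=\lambda r$, then (7) gives $F(\theta)\le C_0\sigma L$. Outside $B_j$ this forces $F(\theta)<-2C_0\sigma L$, and hence $F(\hat r)<0$. The first bound follows.

Conversely, suppose $G_j\setminus B_j$ holds and $v=\lambda r$. Again (7) gives $F(\theta)\le C_0\sigma L$, so $F(\theta)<-2C_0\sigma L$ and all $s_o$ are positive. Failure of $S_j$ on $G_j\setminus B_j$ therefore requires $v\ne\lambda r$ or some $s_o\ge2$. In both cases,
$$\lambda\big(\max_o|r\cdot u_o|+2C_0\sigma L\|r\|\big)\ge2. \tag{9}$$

A fixed convex representation of $x_j$ shows that $\mathbb E\|r\|^2\le2\sigma^2D$. For any equivariant vector $a$, rotation invariance gives
$$\mathbb E\max_o|a\cdot u_o|=Rw\,\frac{\mathbb E\|P^\perp a\|}{\mathbb E\|P^\perp g\|}\lesssim\frac{Rw}{\sqrt D}\,\mathbb E\|a\|. \tag{10}$$
The left side of (9) thus has mean $\lesssim\lambda\sigma R(w+\varepsilon)$. Since $w\gtrsim1$, Markov's inequality proves the second bound. ∎

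## IV. A Geometric Analysis of ASSC(n)

### A. Analysis of a Single Interior Point

Let $p_j=\mathbb P(r\neq0)$ be the probability that $y_j$ lies outside the convex hull of the other noisy points of its cluster.

**Theorem IV.1 (External angle law).** *Let $x_j$ be $(\rho,\kappa)$-interior. For all $\sigma,\lambda>0$,*
$$\mathbb P(S_j)\le\gamma+C\varepsilon,\qquad |\mathbb P(S_j)-\gamma p_j|\lesssim\varepsilon+\lambda\sigma Rw .$$
*Moreover, $p_j\ge1-N2^{-q/2}$.*

*Proof.* Equivariance gives $\mathbb P(G_j)=\gamma\,\mathbb P(P^\perp r\ne0)$. If $r\ne0$ but $P^\perp r=0$, then (7) gives $R\le C_0\sigma L$, which has probability $\lesssim\varepsilon$. Lemma III.3 now yields both displayed bounds.

If $r=0$, then $\xi\cdot z_i\ge\|P^\perp z_j\|$ for some $i\in\mathcal I$. The probability of this is at most $N\,\mathbb E\exp(-\|P^\perp z_j\|^2/2)=N2^{-q/2}$. ∎

The success probability is therefore discontinuous at $\sigma=0$, where it drops from $1$ to at most $1/2$. In high dimension we can say which points succeed, uniformly in $\lambda$.

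**Theorem IV.2 (Characterization of the successful points).** *Let $x_j$ be $(\rho,\kappa)$-interior, and define*
$$E_j=\{-2/\lambda<\sigma z_j\cdot u_o<0\ \text{ for all }o\},\qquad \chi=\kappa+\Big(\frac{\log N}{D}\Big)^{1/4}.$$
*For all $\sigma,\lambda>0$, the symmetric difference of $S_j$ and $E_j$ has probability $\lesssim\sqrt{\varepsilon+w\chi}$.*

In words, a point succeeds when its own noise, measured normally to its subspace, moves it away from every point of the other clusters, and not too far. The events $E_j$ are independent and have probability $\gamma(\lambda\sigma)$, which gives the following result.

**Corollary IV.1.** *Among $m$ given $(\rho,\kappa)$-interior points of the cluster, let $f$ be the fraction for which $S_j$ holds. Then*
$$\mathbb E|f-\gamma(\lambda\sigma)|\lesssim\sqrt{\varepsilon+w\chi}+m^{-1/2}.$$

For fixed geometry and $\kappa=O(N^{-1/2})$, the error vanishes when $m\to\infty$, $\log N\ll D\le N$ and $\sigma\sqrt{D\log N}\ll R$.

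### B. Analysis of Many Interior Points

The next bound needs neither high dimension nor well-spread data. In this generality, the events $S_j$ can be strongly dependent.

**Theorem IV.3 (Joint recovery of interior points).** *Let $J\subseteq\mathcal N$ index $m$ points that are $(\rho,\kappa)$-interior. For all $\sigma,\lambda>0$,*
$$\mathbb P\Big(\bigcap_{j\in J}S_j\Big)\le\frac1{m+1}+Cm\varepsilon .$$
*For each $m\ge3$, the constant $1/(m+1)$ cannot be lowered, even when $d=3$.*

*Proof.* By Lemma III.3, it suffices to show that
$$\mathbb P\Big(\bigcap_{j\in J}G_j\Big)\le\frac1{m+1}. \tag{11}$$
Fix $o\in\mathcal O$. For $i\in\mathcal N$, put $\zeta_i=\hat u_o\cdot z_i$ and $y_i'=y_i-\sigma\zeta_i\hat u_o$. Then $\zeta$ is a standard Gaussian vector independent of $Y'=[y_i']$. For a probability vector $c$ supported on $\mathcal N\setminus\{j\}$,
$$\|y_j-Yc\|^2=\|y_j'-Y'c\|^2+\sigma^2(\zeta_j-\zeta\cdot c)^2. \tag{12}$$
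Among these vectors, let $\bar c$ minimize (12), and let $c^j$ be the least-norm minimizer of the first term on the right. Note that $c^j$ depends only on $Y'$.

On $G_j$ we have $\sigma(\zeta_j-\zeta\cdot\bar c)=\hat u_o\cdot r<0$. We claim that
$$U_j:=\zeta_j-\zeta\cdot c^j<0$$
as well. Otherwise, a small step from $\bar c$ toward $c^j$ would strictly decrease the second term of (12). By convexity it would not increase the first, contradicting the choice of $\bar c$.

Conditionally on $Y'$, the variables $U_j$ are centered and jointly Gaussian, with variances $1+\|c^j\|^2$. For $j\ne k$, their covariance is
$$c^j\cdot c^k-c^j_k-c^k_j\le\|c^j\|\,\|c^k\|.$$
Since $\|c^j\|\le1$, every correlation is at most $1/2$. This is the correlation of the variables $(g_j-g_0)/\sqrt2$, where $g_0,\dots,g_m$ are independent standard Gaussians. Those variables are all negative exactly when $g_0$ is the largest, which has probability $1/(m+1)$. Slepian's inequality gives (11). Sharpness is proved in Appendix C. ∎

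The events $G_j$ of different clusters are independent, so (11) and Lemma III.3 give the following result.

**Corollary IV.2.** *Fix the clean data, and let cluster $\ell$ have $m_\ell$ interior points. Then*
$$\limsup_{\sigma\downarrow0}\ \sup_{\lambda>0}\ \mathbb P\Big(\bigcap_{j=1}^NS_j\Big)\le\prod_{\ell=1}^n\frac1{m_\ell+1}.$$

For well-spread data, failure extends to noise whose norm is a constant fraction of the diameter.

**Theorem IV.4 (Failure up to constant noise).** *Suppose that $|\mathcal O|\ge\sqrt N$ and that the cluster has at least $\sqrt N$ points that are $(\rho,\kappa)$-interior. There is a constant $C$ such that, if*
$$C\log N\le D\le\kappa^{-2}\log N\qquad\text{and}\qquad0<\sigma\sqrt D\le R/C,$$
*then for every $\lambda>0$ the following holds with probability at least $1-CN^{-1/C}$: for one of these points, no optimal solution of (2) is subspace-preserving.*

No choice of solver can avoid this failure. When $\kappa=O(N^{-1/2})$, the theorem covers dimensions from order $\log N$ to order $N\log N$.

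### C. Stability and Provably Correct Clustering

In this subsection, $y_i$ is an arbitrary perturbation of $x_i$ with $\|y_i-x_i\|\le\eta$. Let $\mathcal Q_{-j}=\operatorname{conv}\{x_i:i\in\mathcal I\}$. Our first result shows that noise reverses the roles that interior and extreme points have in [5].

**Theorem IV.5 (Only extreme points can be stable).** *Fix $\lambda>0$.*

1. *If $x_j\in\mathcal Q_{-j}$, then there are arbitrarily small perturbations for which no optimal solution of (2) is subspace-preserving. However, every optimal solution under any perturbation satisfies*
$$\sum_{o}|c_o|\le\frac{4\eta+2(R+\eta)\lambda\eta^2}{\delta}.$$
2. *Suppose $x_j\notin\mathcal Q_{-j}$ and each $x_o$ projects orthogonally onto a point in the interior of $\mathcal Q_{-j}$ relative to $\mathcal A_\ell$. Then $S_j$ holds for all sufficiently small $\eta$.*

*Proof.* For 1, move only $x_j$, to $(1-\alpha)x_j+\alpha x_o$ with $\alpha>0$ small. A convex representation attains objective value $1$. Every subspace-preserving representation has a nonzero residual, and so a larger value.

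Now take any perturbation, and let $t$ be the total magnitude of the negative entries of an optimal $c$. Comparison with a clean convex representation gives
$$2t+\tfrac\lambda2\|y_j-Yc\|^2\le2\lambda\eta^2.$$
Hence $t\le\lambda\eta^2$ and $\|Xc-x_j\|\le4\eta+2\eta t$. The bound follows from
$$e\cdot(Xc-x_j)=\sum_oc_o\,e\cdot u_o\ge\delta\sum_o|c_o|-2Rt.$$

For 2, the clean dual point is a nonzero vector of $\mathcal T$. The hypothesis then gives $0<s_o<W(v)\le2$. The dual point depends continuously on the data, since restricted minimizers are locally bounded and their residual is unique. Lemma III.1 completes the proof. ∎

The coefficient bound is an affine counterpart of the approximate recovery studied in [11]. For exact recovery, we use a quantitative form of the subspace-dense solutions of [5]. For $i\ne j$, define
$$a_{ij}=\max\{c_i:\ c\ge0,\ \mathbf 1^\top c=1,\ c_j=0,\ \|y_j-Yc\|\le2\eta\},$$
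with $a_{ij}=0$ if this convex program is infeasible.

**Theorem IV.6 (Correct clustering under adversarial noise).** *Suppose every cluster has separation at least $\delta$ and contains a $(\rho,1)$-interior point. Join $i$ and $j$ whenever $\max\{a_{ij},a_{ji}\}>4\eta/\delta$. If*
$$\eta<\frac{\delta\rho}{4(\rho+R)},$$
*then the connected components of this graph are exactly the clusters.*

*Proof.* A feasible $c$ satisfies $\delta\sum_oc_o\le e\cdot(Xc-x_j)\le4\eta$, so no edge joins different clusters.

Let $x_j$ be $(\rho,1)$-interior and let $x_i$ be another point of its cluster. The point $x'=x_j-(\rho/R)(x_i-x_j)$ lies in $\mathcal Q_{-j}$, and $x_j=(\rho x_i+Rx')/(\rho+R)$. Every clean convex representation is feasible, so $a_{ij}\ge\rho/(\rho+R)>4\eta/\delta$. Thus $j$ is joined to its whole cluster. ∎

## V. Examples

The values below are computed analytically. The first two data sets come from [5, Sec. V-B].

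### A. Two Skew Lines in $\mathbb R^3$

Take the points $(t,1,1)$ for $t=-2,\dots,2$ and $(1-t,t,0)$ for $t=0,\dots,4$. The lines are affinely independent, so (1) is subspace-preserving at every point. Their external angles are
$$\frac{\arctan2}{2\pi}\approx0.18\qquad\text{and}\qquad\frac{\arccos(1/3)}{2\pi}\approx0.20.$$
As $\sigma\downarrow0$, each interior point therefore fails with probability above $0.8$. By Corollary IV.2, all columns succeed with limiting probability at most $1/16$.

### B. Two Parallel Lines in $\mathbb R^2$

Each line carries four equally spaced points. Fix $\lambda$ and let $\sigma\downarrow0$. By Lemma III.3, both interior points of a line succeed in the limit exactly when the four displacements away from the other line form a strictly concave sequence. The two second differences have correlation $-2/3$, so this has probability $\arccos(2/3)/(2\pi)\approx0.134$. All four interior points succeed with limiting probability about $0.018$.

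### C. Orthogonal Subspaces

Let the linear spans of the $\mathcal A_\ell$ be mutually orthogonal, and let $\|x_i\|\le1$. Let $\mu_\ell$ be the point of $\mathcal A_\ell$ nearest the origin. Assume that all $\mu_\ell$ have the same norm $\mu>0$, and that $\mu_\ell$ is interior, relative to $\mathcal A_\ell$, to every $\mathcal Q_{-j}$ of its cluster.

Every point of another cluster projects onto $\mu_\ell$, so part 2 of Theorem IV.5 applies to all unrepeated extreme points. At interior points, however,
$$\gamma\le\mathbb P(g\cdot\mu_k<g\cdot\mu_\ell\ \ \forall k\ne\ell)=1/n.$$

Now delete the affine constraint from (2), and allow any noise of norm at most $\eta\le1$. The solution restricted to the correct cluster has $\|c\|_1\le2\lambda$ and residual norm at most $2$. Hence
$$|(y_j-Yc)\cdot y_o|\le\eta(3+2\lambda).$$
Every solution is therefore subspace-preserving if $\lambda\eta(3+2\lambda)<1$. It is nonzero if $\lambda(\mu^2-3\eta)>1$, since $\max_{i\in\mathcal I}x_i\cdot x_j\ge\mu^2$. Both conditions hold for $\lambda=2/\mu^2$ and all $\eta$ below a constant that depends only on $\mu$. On these data, the affine constraint alone causes the failure.

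## VI. Conclusion

The exact interior-point guarantee of ASSC does not extend to its noisy formulation. Under small Gaussian noise, an external angle governs the success of each point, and $m$ interior points of a cluster succeed together with limiting probability at most $1/(m+1)$. In particular, the affine constraint can be harmful in the high-dimensional regime where [6] found it unnecessary for clean data.

These results concern the support of the coefficients. They do not imply that spectral clustering fails, since the wrong coefficients at interior points are small. Whether spectral clustering on the ASSC(n) affinity matches the guarantee of Theorem IV.6 for well-spread data remains open.

## Appendix

### A. Proof of Lemma III.2

Let $t_1,\dots,t_d$ be an orthonormal basis of $\mathcal T$. Choose probability vectors $b^{\pm k}$ supported on $\mathcal I$ with $Xb^{\pm k}=x_j\pm\rho t_k$ and $\|b^{\pm k}\|\le\kappa$. For $i\in\mathcal I$, define $r^{(i)}$ in the same way as $r$, but with $y_i$ deleted. Let $L$ be the largest of
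$$\|Pz_j\|,\quad\|Zb^{\pm k}\|,\quad|\xi\cdot z_i|,\quad|\hat r^{(i)}\cdot z_i|,\quad|\hat v\cdot z_o|,$$
over $k\le d$, $i\in\mathcal I$ and $o\in\mathcal O$.

This variable is invariant. In each inner product, the first vector has norm at most one and is independent of the second. Also, $Zb^{\pm k}$ is Gaussian with covariance at most $\kappa^2I$. Gaussian tail bounds and a union bound give the stated estimates on $L$, and (6) is immediate.

For a unit vector $a$, put $\tau(a)=h(a)-a\cdot x_j$. Since $Yb^{\pm k}$ lies in the convex hull of $\{y_i:i\in\mathcal I\}$,
$$\tau(a)-W(a)\le\pm\rho\,a\cdot t_k+\sigma a\cdot Zb^{\pm k}\le\tau(a).$$
Using both signs, we obtain
$$-\sigma L\le\tau(a)\le W(a)+\sigma L,\qquad \rho\|Pa\|\le\sqrt d\,\big(\tau(a)+\sigma L\big). \tag{13}$$

Assume $r\ne0$. The vector $\hat r$ maximizes $\Gamma(a)=\sigma a\cdot z_j-\tau(a)$ on the unit sphere. Comparing it with $\xi$, and using $\hat r\cdot z_j\le\|P^\perp z_j\|+L$, gives $\tau(\hat r)\le2\sigma L$. Then (13) gives $R\|P\hat r\|\lesssim\sigma L$.

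If $\hat r\cdot y_i<h(\hat r)$, then $y_i$ carries no weight in the projection of $y_j$. Hence $r=r^{(i)}$, and
$$\hat r\cdot(y_i-x_j)\ge-R\|P\hat r\|-\sigma L.$$
It follows that $W(\hat r)\lesssim\sigma L$.

By Lemma III.1, either $\hat v=\hat r$ or $W(\hat v)\le2/\|v\|\le W(\hat r)$. In both cases, (13) and the bounds above give
$$|\tau(\hat v)|+R\|P\hat v\|\lesssim\sigma L.$$
Finally, we have
$$\|\theta-\hat v\|^2=2-2\|P^\perp\hat v\|\le2\|P\hat v\|^2$$
and
$$\frac{s_o}{\|v\|}+\theta\cdot u_o=\tau(\hat v)+(\theta-\hat v)\cdot(x_o-x_j)-\sigma\hat v\cdot z_o .$$
These relations prove (7). ∎

### B. Proof of Theorem IV.2

Assume $\varepsilon\le1$, as we may. Put $b=(b^{+1}+b^{-1})/2$ and $M=\max_{i\in\mathcal I}\xi\cdot z_i$. Then $\|r\|\le\sigma\|z_j-Zb\|$ and $r\cdot\xi\ge\sigma(\|P^\perp z_j\|-M)$. Expanding the square gives
$$\|r/\sigma-P^\perp z_j\|^2\le\|z_j-Zb\|^2-\|P^\perp z_j\|^2+2\|P^\perp z_j\|M .$$
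The mean of the right side is at most $d+\kappa^2D+2\sqrt{2q\log N}\lesssim D\chi^2$. Define
$$\Delta=\max_o|(r/\sigma-z_j)\cdot u_o|+2C_0L\|r\|.$$
By (10) and the Cauchy–Schwarz inequality, $\mathbb E\Delta\lesssim R(w\chi+\varepsilon)$.

Let $H$ be the event that $F(z_j)$ is within $\Delta$ of $0$, or that $\min_oz_j\cdot u_o$ is within $\Delta$ of $-2/(\lambda\sigma)$. There are two cases.

- If $v=\lambda r$, then (7) gives $|s_o/(\lambda\sigma)+z_j\cdot u_o|\le\Delta$ for all $o$. This also holds when $r=0$. By Lemma III.1, $S_j$ and $E_j$ agree outside $H$.
- If $v\ne\lambda r$, then $2/(\lambda\sigma)\le\|r\|W(\hat r)/\sigma\le\Delta$. Thus $E_j$ implies $H$, while $S_j$ implies $B_j$ by (8).

The symmetric difference is therefore contained in $H\cup B_j$. For any $t>0$, Markov's inequality and (3) give $\mathbb P(H)\le\mathbb E\Delta/t+2t/\delta$. Take $t=\sqrt{\delta\,\mathbb E\Delta}$ and recall that $\mathbb P(B_j)\lesssim\varepsilon$. ∎

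### C. Sharpness in Theorem IV.3

Fix $\alpha\in(0,1)$. Start with the vertices of a pyramid with apex $x_0$ over a convex $m$-gon. On each edge through the apex, add a point at fraction $\alpha/2$ of the way from the apex. Its only convex representation by the other points gives weight $1-\alpha/2$ to $x_0$.

Move these $m$ points slightly into the interior, and let $J$ index them. By compactness, all their convex representations still give weight at least $1-\alpha$ to $x_0$. Place a second cluster in the parallel subspace $\mathcal A_\ell+e$, so that every $u_o$ equals $e$. Put $\zeta_i=e\cdot z_i$ for the $2m+1$ points of the pyramid.

Fix the noise vectors and let $\sigma\downarrow0$. Every limit point of the coefficients of the projection of $y_j$ is a convex representation of $x_j$. Hence
$$\limsup_{\sigma\downarrow0}\ e\cdot r/\sigma\le\zeta_j-\zeta_0+2\alpha\|\zeta\|_\infty .$$
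For fixed $\lambda$, Fatou's lemma and Lemma III.3 give
$$\liminf_{\sigma\downarrow0}\mathbb P\Big(\bigcap_{j\in J}S_j\Big)\ge\mathbb P\Big(\zeta_0>\max_{j\in J}\zeta_j+2\alpha\|\zeta\|_\infty\Big).$$
The right side tends to $1/(m+1)$ as $\alpha\downarrow0$. ∎

### D. Proof of Theorem IV.4

Let $J$ index the given interior points, and attach a subscript $j$ to the objects of Section III. Put $K=\sqrt{\log N}$, so that $\Lambda\le2K$. Let $S$ be the event that each $j\in J$ has a subspace-preserving optimal solution. We show that the directions $\theta_j$ are far apart, so that one of them must point toward another cluster.

Take the constant $C$ of the theorem large. Outside an event of probability $\lesssim1/N$, every $j\in J$ satisfies
$$L_j\le C_1K,\qquad\|P^\perp z_j\|\ge\sqrt D/2,\qquad\|z_j\|\le2\sqrt D, \tag{14}$$
where $C_1\ge1$ does not depend on $C$. Then (6) gives $\Gamma_j(\xi_j)\ge\sigma\sqrt D/4$. In particular, $r_j$ and $v_j$ are nonzero.

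Next, condition on the noise in $\mathcal N$ and suppose $\sigma K\|v_j\|\ge2$. The variables $s_o/\|v_j\|$ are independent Gaussians of variance $\sigma^2$, and $S$ confines each to an interval of length at most $\sigma K$. This has probability at most
$$\mathbb P(|g_1|\le K/2)^{|\mathcal O|}\le\exp(-N^{1/4}/C_2).$$
By a union bound over $j$, it suffices to bound $\mathbb P(S\cap\Omega)$, where $\Omega$ is the invariant event on which (14) holds and $\sigma K\|v_j\|<2$ for all $j\in J$.

On $\Omega$, the vector $\|v_j\|\xi_j/(2C_1)$ is feasible for (5) by (6), and it is shorter than $v_j$. Optimality of $v_j$ therefore gives
$$\Gamma_j(\hat v_j)\ge\frac{\Gamma_j(\xi_j)}{2C_1}\ge\frac{\sigma\sqrt D}{8C_1}.$$
For distinct $j,k\in J$, we have $\hat v_j\cdot(y_j-y_k)\ge\Gamma_j(\hat v_j)$. Adding the same inequality with $j$ and $k$ exchanged gives
$$(\hat v_j-\hat v_k)\cdot(y_j-y_k)\ge\frac{\sigma\sqrt D}{4C_1}.$$

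Since $\|y_j-y_k\|\le5R$, (7) shows that replacing $\hat v_j,\hat v_k$ by $\theta_j,\theta_k$ changes the left side by $\lesssim\sigma K$. For large $C$, this is at most half the right side. As $\theta_j,\theta_k\in\mathcal T^\perp$, we obtain
$$\frac{\sigma\sqrt D}{8C_1}\le\sigma(\theta_j-\theta_k)\cdot(z_j-z_k)\le4\sigma\sqrt D\,\|\theta_j-\theta_k\|.$$
Thus the vectors $\theta_j$ are pairwise at distance at least $1/(32C_1)$ on $\Omega$.

Fix $o\in\mathcal O$. On $S\cap\Omega$, Lemma III.1 and (7) give $\theta_j\cdot u_o\le C_0C_1\sigma K$ for all $j\in J$. Since $\Omega$ is invariant and the family $(\theta_j)$ is equivariant, we may replace $\hat u_o$ in this condition by $\hat g$, where $g$ is an independent standard Gaussian vector in $\mathcal T^\perp$. Using $\|u_o\|\ge\delta$, we get
$$\mathbb P(S\cap\Omega)\le\mathbb P\Big(\Omega\ \text{ and }\ \max_{j\in J}\theta_j\cdot g\le C_0C_1\sigma K\|g\|/\delta\Big).$$

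Conditionally on any noise in $\Omega$, Sudakov's inequality shows that this maximum has mean at least $2K/C_3$. By Gaussian concentration, it exceeds $K/C_3$ with probability at least $1-N^{-1/(2C_3^2)}$. Also, $\|g\|\le2\sqrt D$ with probability at least $1-1/N$. For large $C$, the assumption $\sigma\sqrt D\le R/C$ gives $2C_0C_1\sigma\sqrt D/\delta<1/C_3$. Hence
$$\mathbb P(S\cap\Omega)\le N^{-1/(2C_3^2)}+1/N,$$
which proves the theorem. ∎
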